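# Separating Link Formation from Link Strength in Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Summary

In the two-path partial-correlation network of Wang & Xu (2026), a unit's propensity to form links and the strength of its links enter the population signal only through their product. We show that the panel nevertheless separates them, and we determine how long it must be. Consider $N$ series, $T$ dates and degrees of order $d$, with $N\ll T\le d^{2-\varepsilon}$, so that no single link is detectable. For any two independent-link network laws with the same expected degrees, we derive the exact limit of the likelihood ratio of the panel. It is a Gaussian shift whose squared size is an explicit series in the moments of the link weights. With a common dispersion parameter, the two paths can be separated if and only if $T/(d\sqrt N)\to\infty$, and we construct an asymptotically efficient estimator. With pair-specific dispersions, the threshold is $T=d^{2-o(1)}$.

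**Keywords:** Concentration matrix; latent networks; local asymptotic normality; efficiency bound; identification. *JEL Classification:* C12; C13; C33; C55; D85

## 1 Introduction

Partial-correlation networks describe dependence in a large panel through a latent random graph (Brownlees et al. 2022). A basic question is whether a unit depends on the rest of the system through many weak links or a few strong ones. Wang & Xu (2026) build this distinction into their two-path mixed-membership partial-correlation network (2PMM-PCN). A propensity $\Theta_i$ governs how many links unit $i$ forms, and a sociability $u_i$ governs how strong they are.

Their estimator recovers the memberships when $T/N\to\infty$ fast enough. It uses the mean of the network, which depends on the two paths only through $u_i\Theta_i$, and they leave the separation of the paths unresolved. The obvious remedy is to recover the links and count them. But partial correlations are of order $1/d$, so this needs $T$ of order at least $d^2$. For shorter panels, the relevant likelihood is an integral over all $\binom N2$ unobserved weights.

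This paper has three results. First, we compute the limit of that integrated likelihood. Let two network laws have the same expected degrees $d_i$, and let $\Delta_r(ij)$ be the difference between their $r$-th moments of the weight $W_{ij}$. Testing one law against the other is asymptotically the problem of testing $\mathcal N(0,1)$ against $\mathcal N(h,1)$, where
$$h^2=h_1^2+\sum_{r\ge2}\frac1{r!}\sum_{i<j}\Big(\frac{T\rho^2}{d_id_j}\Big)^r\Delta_r(ij)^2 .$$
Here $\rho$ measures the strength of dependence, and $h_1^2$ is the Gaussian information in the mean network. No parametric form or low-rank structure is assumed.

Second, we treat the 2PMM-PCN with a common unknown dispersion. Memberships enter through $r=1$, whereas the split between the paths first enters through $r=2$. It is consistently estimable exactly when $T/(d\sqrt N)\to\infty$. Our estimator of $u_i$ is asymptotically normal, and its variance is the efficiency bound that would apply if $u_i\Theta_i$ and all remaining parameters were known.

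Third, we treat the pair-specific dispersions of the original model. The paths are still identified. However, no panel of length $d^{2-\varepsilon}$ separates them uniformly, while length $d^{2-o(1)}$ does.

The analysis connects with two strands of literature. The first concerns inference on the structure of graphical models. Neykov et al. (2019) test properties such as the maximum degree when nonzero partial correlations exceed a multiple of $\sqrt{\log N/T}$. Das & Dickhaus (2026) estimate the proportion of edges from edgewise test statistics. Here all partial correlations are polynomially smaller than $T^{-1/2}$. Cai & Ma (2013) and Onatski et al. (2013) obtain exact power functions for covariance tests with a spherical null. In our problem both hypotheses are mixtures, and each may be far from every fixed Gaussian law.

The second strand uses moment matching and polynomial approximation to estimate nonsmooth functionals (Lepski et al. 1999, Cai & Low 2011, Wu & Yang 2019). Its closest results are the sparsity bounds of Carpentier & Verzelen (2019, 2021). The series above is familiar from that work when a signal is observed with independent Gaussian noise. Our contribution is to show that it holds, with its exact constant, for a panel whose concentration matrix is a degree-normalized random network.

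Several proof ideas are borrowed. We use a cumulant-type expansion as in Khorunzhy et al. (1996), higher derivatives of the likelihood as in Bhattacharyya (1946), and products of split-sample estimates as in Fan et al. (2015). We also use an approximate form of the fact that equality in the Cramér–Rao bound forces an exponential family (Wijsman 1973).

Section 2 gives the model, the estimator and the results, and Section 3 concludes. Appendix A contains the proofs.

## 2 Methodology

### 2.1 The model

Let $W$ be a symmetric $N\times N$ matrix with zero diagonal and entries in $[0,1]$. Put $d_{W,i}=\sum_jW_{ij}$, $D_W=\operatorname{diag}(d_{W,i})$ and $M_W=D_W^{-1/2}WD_W^{-1/2}$, with zero rows for isolated nodes. Given $W$, the observations $Y_1,\dots,Y_T$ are i.i.d. $\mathcal N(0,\Sigma)$, where
$$\Sigma^{-1}=\Lambda=\sigma^{-2}\{I+\phi(I-M_W)\}=\omega(I-\rho M_W).$$
Thus $\omega=(1+\phi)/\sigma^2$ and $\rho=\phi/(1+\phi)$. The parameters $\phi$ and $\sigma^2$ lie in a fixed compact subset of $(0,\infty)$. Write $\gamma=\omega\rho$ and $M=-\operatorname{offdiag}(\Lambda)=\gamma M_W$.

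Unordered pairs are denoted by $e=\{i,j\}$. The expected degrees are $d_i=\sum_j\mathbb EW_{ij}$, and $\mathcal D=\operatorname{diag}(d_i)$. Their order of magnitude is $d\le N$. Limits are taken as $N\to\infty$.

**Assumption 1** (Network law). *The weights $W_e$ are independent. For fixed positive constants, $\mathbb EW_e\le C_1d/N$ and $d_i\ge c_1d$.*

**Assumption 2** (Panel length). *$N/T\to0$, and $T\le d^{2-\varepsilon}$ for a fixed $\varepsilon>0$.*

**Definition 1** (Wang & Xu 2026). *Let $\Pi\in\mathbb R^{N\times K}$ have rows $\pi_i$ in the simplex, and let $B\in[0,1]^{K\times K}$ be positive definite with unit diagonal. Independently across pairs, a link forms with probability $p_{ij}=\Theta_i\Theta_j\pi_iB\pi_j'$. If it forms, $W_{ij}\sim\mathrm{Beta}(u_iu_j\kappa_{ij},(1-u_iu_j)\kappa_{ij})$. Otherwise $W_{ij}=0$.*

**Assumption 3** (Two-path regularity). *$K$ is fixed and known. The quantities $u_i$, $1-u_i$, $1-p_{ij}$, $B_{kl}$, $\lambda_{\min}(B)$ and $\lambda_{\min}(\Pi'\Pi/N)$ are at least $c_0$. The quantities $N\Theta_i^2/d$ and $\kappa_{ij}$ lie in $[c_0,C_0]$.*

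We take $c_0$ small and $C_0$ large enough that these inequalities can hold with room to spare. Assumption 3 implies Assumption 1.

The population signal $\Omega_{ij}=u_iu_jp_{ij}$ is unchanged by the map
$$(u_i,\Theta_i)\longmapsto\big(u_i+\delta,\ \Theta_iu_i/(u_i+\delta)\big).\tag{1}$$
Separating the paths means estimating the sociabilities $u_i$ and the link probabilities $p_{ij}$. When each group has a pure node, the matrix $\Theta\Pi B\Pi'\Theta$ of link probabilities in turn determines $\Theta=\operatorname{diag}(\Theta_i)$ (Jin et al. 2024).

### 2.2 Algorithm

We first construct unbiased estimates of the entrywise powers of $M$. Split the dates into $m=\lfloor\sqrt{T/N}\rfloor$ blocks of length $n=\lfloor T/m\rfloor$. For block $b$, set
$$\hat\Lambda_b=(n-N-1)\Big(\sum_{t\in b}Y_tY_t'\Big)^{-1},\qquad \hat M_b=-\operatorname{offdiag}(\hat\Lambda_b).$$
Then define
$$\hat M^{(r)}_e=\binom mr^{-1}\sum_{b_1<\dots<b_r}\hat M_{b_1,e}\cdots\hat M_{b_r,e}.\tag{2}$$
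The same construction applies to a subpanel, with $T$ replaced by its length.

Let $\langle\cdot\rangle$ denote an average over units or over ordered pairs. Define
$$H=\gamma\mathcal D^{-1/2}\Omega\mathcal D^{-1/2},\qquad y_i=\sqrt{d_i/\langle d_j\rangle},\qquad s=\gamma d/\langle d_j\rangle,\qquad a^{(k)}_{ij}=(dy_iy_j)^k/H_{ij}.$$
The moments of the Beta distribution give
$$a^{(k)}_{ij}\,\frac{\gamma^{k+1}\mathbb EW_{ij}^{k+1}}{(d_id_j)^{(k+1)/2}}=\psi^{(k)}_{ij}:=s^k\prod_{l=1}^k\frac{\kappa_{ij}u_iu_j+l}{\kappa_{ij}+l}.\tag{3}$$
The scale $s$ cannot be read from $H$, because $M_W$ is invariant to rescaling $W$.

Suppose that $\kappa_{ij}=\kappa$, and write $z=\psi^{(1)}$. The row means of $z$ are $q_i=s(\kappa\langle u\rangle u_i+1)/(\kappa+1)$. With $q^\circ=q-\langle q\rangle$,
$$z_{ij}=\langle q\rangle+q_i^\circ+q_j^\circ+\lambda q_i^\circ q_j^\circ,\qquad\lambda=\frac{\kappa+1}{s\kappa\langle u\rangle^2}.\tag{4}$$

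To recover $s$ and $\kappa$, we extend Pearson's four-moment fit of a Beta law to heterogeneous means. Put $\theta=1/(\kappa+2)$. By (3), entrywise,
$$\psi^{(2)}/z=z+\theta(s-z),\qquad\psi^{(3)}/\psi^{(2)}=z+\tfrac{2\theta}{1+\theta}(s-z).$$
Let $\mu=\langle z^2\rangle/\langle z\rangle$, $v=\langle z^3\rangle/\langle z\rangle-\mu^2\ge0$ and $A=\theta(s-\mu)$. Averaging yields
$$A=\frac{\langle\psi^{(2)}\rangle}{\langle z\rangle}-\mu,\qquad
\frac{\langle\psi^{(3)}\rangle}{\langle z\rangle}=(\mu+A)\Big(\mu+\frac{2A}{1+\theta}\Big)+v\,\frac{(1-\theta)^2}{1+\theta}.\tag{5}$$
Both $\mu$ and $A$ are bounded away from zero. For fixed $(\mu,v,A)$, the last expression therefore decreases in $\theta$, with slope bounded away from zero.

Below, to *clip* an estimate is to project it onto a fixed compact subinterval of $(0,\infty)$ that contains all admissible values with a margin.

> **Algorithm 1** (Two-path estimator)
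>
> **Input:** the panel, $K$, the order $d$, and the constants in the assumptions. Put $\eta=d\sqrt N/T$. Reserve five pilot subpanels of length $T_0=\lfloor T/\log(1/\eta)\rfloor$. The remaining dates form the main subpanel.
>
> 1. Treat each of the first three pilots as one block, giving estimates $\tilde M_1,\tilde M_2,\tilde M_3$ of $M$. Let $\hat X$ and the diagonal matrix $\hat D$ hold the $K$ leading eigenvectors and eigenvalues of $\tilde M_1$. Set $\hat F=\tilde M_3\tilde M_2\hat X$, $\hat H=\hat F\hat D^{-3}\hat F'$ and $\hat y_i=\sqrt N|\hat F_{i1}|/\hat D_{11}^2$. Clip $N\hat H_{ij}$ and $\hat y_i$, and form $\hat a^{(k)}$. On each later pilot, put $\hat\psi^{(k)}_{ij}=\hat a^{(k)}_{ij}\hat M^{(k+1)}_{ij}$.
> 2. On the fourth pilot, let $\hat q_i$ be the clipped $i$-th row mean of $\hat\psi^{(1)}$.
> 3. On the fifth pilot, let $\hat\lambda$ be the clipped value of $\langle\hat q_i^\circ\hat q_j^\circ\hat\psi^{(1)}_{ij}\rangle/\langle\hat q^{\circ2}\rangle^2$, with $0/0=0$. Form $\hat z$ by (4), and then $\hat\mu$ and $\hat v$. Insert $\langle\hat\psi^{(2)}\rangle$ and $\langle\hat\psi^{(3)}\rangle$ in (5) to obtain $\hat A$ and the best-fitting admissible $\hat\theta$. Set $\hat\kappa=1/\hat\theta-2$ and $\hat s=\hat\mu+\hat A/\hat\theta$.
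> 4. Set $\hat w_j=\{(\hat\kappa+1)\hat q_j/\hat s-1\}/\hat\kappa$ and $\tilde u_j=\hat w_j/\sqrt{\langle\hat w\rangle}$. Put $\hat\beta_{ij}=\hat s/\{(\hat\kappa+1)\hat a^{(1)}_{ij}\}$ and $\hat\alpha_{ij}=\hat\kappa\tilde u_j\hat\beta_{ij}$.
> 5. On the main subpanel, compute
> $$\hat u_i=\frac{\sum_{j\ne i}\hat\alpha_{ij}(\hat M^{(2)}_{ij}-\hat\beta_{ij})}{\sum_{j\neq i}\hat\alpha_{ij}^2},\qquad\hat p_{ij}=\frac{d\,\hat y_i\hat y_j\hat H_{ij}}{\hat s\,\hat u_i\hat u_j}.$$
>
> **Output:** $\hat u_i$, $\hat p_{ij}$ and $\hat I_i=T^2\sum_{j\ne i}\hat\alpha_{ij}^2/(2\hat\omega^4)$, where $\hat\omega$ is the mean diagonal entry of $\hat\Lambda$ on the first pilot.

### 2.3 Theory

#### 2.3.1 The limit experiment

Let $\mathsf P$ and $\mathsf Q$ be two network laws with the same expected degrees. Let $\mathsf P^Y$ and $\mathsf Q^Y$ be the resulting laws of the panel, for common $(\phi,\sigma^2)$. Put $\Delta_r(e)=\mathbb E_{\mathsf Q}W_e^r-\mathbb E_{\mathsf P}W_e^r$ and $\vartheta_e=\rho/\sqrt{d_id_j}$. Viewing $\Delta_1$ as a symmetric matrix, put
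$$\Xi=\rho\mathcal D^{-1/2}\Delta_1\mathcal D^{-1/2},\qquad\bar\Sigma=\big(I-\rho\mathcal D^{-1/2}(\mathbb E_{\mathsf P}W)\mathcal D^{-1/2}\big)^{-1}.$$
Define $h^2=\sum_{r\ge1}h_r^2$, where
$$h_1^2=\frac T2\operatorname{tr}\{(\bar\Sigma\Xi)^2\},\qquad h_r^2=\frac{T^r}{r!}\sum_e\vartheta_e^{2r}\Delta_r(e)^2\quad(r\ge2).\tag{6}$$
Let $r_0=\lceil8/\varepsilon\rceil$. With the data rescaled so that $\omega=1$, define $Z=\sum_{r=1}^{r_0}(Z_r-\mathbb E_{\mathsf P}Z_r)$, where
$$Z_1=-\frac T{2m}\sum_b\operatorname{tr}(\bar\Sigma\Xi\bar\Sigma\hat\Lambda_b),\qquad Z_r=\frac{T^r}{r!}\sum_e\vartheta_e^r\Delta_r(e)\hat M_e^{(r)}\quad(r\ge2).$$

**Theorem 1.** *Consider any sequence of pairs $(\mathsf P,\mathsf Q)$ that satisfy Assumption 1 and have the same expected degrees. Under Assumption 2,*
$$\mathrm{TV}(\mathsf P^Y,\mathsf Q^Y)=2\Phi(h/2)-1+o(1),$$
*where $\Phi$ is the standard normal distribution function. If $h\to h_\infty<\infty$, then under $\mathsf P^Y$,*
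$$\log\frac{d\mathsf Q^Y}{d\mathsf P^Y}=Z-\frac{h^2}2+o_p(1),\qquad Z\Rightarrow\mathcal N(0,h_\infty^2).$$

The integral over latent networks is thus asymptotically determined by a polynomial in the block estimates of the concentration matrix. The test that rejects for large $Z$ is asymptotically most powerful.

#### 2.3.2 Common dispersion

Define
$$I_i=\frac{T^2\rho^4\kappa^2}{2(\kappa+1)^2}\sum_{j\ne i}\Big(\frac{\Omega_{ij}u_j}{d_id_j}\Big)^2\asymp\frac{T^2}{Nd^2}=\eta^{-2}.$$

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold and that $\kappa_{ij}=\kappa$ is unknown. Fix a unit $i$.*

*(i) If $T/(d\sqrt N)$ does not tend to infinity, no estimator of $u_i$ is uniformly consistent.*

*(ii) If $T/(d\sqrt N)\to\infty$, then along every sequence of admissible parameters and for each $j\ne i$,*
$$\sqrt{I_i}\,(\hat u_i-u_i)\Rightarrow\mathcal N(0,1),\qquad\hat I_i/I_i\to_p1,\qquad\hat p_{ij}/p_{ij}=1+O_p(\eta).$$

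*(iii) In case (ii), the submodel (1) is locally asymptotically normal with information $I_i$. Hence $\hat u_i$ is asymptotically efficient.*

In particular, $\hat u_i\pm1.96\,\hat I_i^{-1/2}$ is an asymptotic 95% confidence interval for the sociability of unit $i$.

#### 2.3.3 Pair-specific dispersion

**Theorem 3.** *Suppose that Assumption 3 holds and that the $\kappa_{ij}$ are otherwise unrestricted.*

*(i) Under Assumption 2, no estimator of $u_i$ is uniformly consistent.*

*(ii) Suppose that $d\ge N^{1/2+c}$ for some $c>0$ and that $\liminf\log T/\log d\ge2$. Then $u_i$ and $p_{ij}$ can be estimated with relative error $o_p(1)$, uniformly over the class.*

### 2.4 Discussion of the rates and scope

Formula (6) orders the features of the network by the panel length they require. A fixed relative change in the $r$-th moments of one unit's links gives $h_r^2\asymp(d^2/N)(T/d^2)^r$. It becomes visible at $T\asymp d^2(N/d^2)^{1/r}$. For $r=1$ this is $N$, the scale in Wang & Xu (2026), and for $r=2$ it is $d\sqrt N$. A network-wide change becomes visible at $T\asymp d^{2-2/r}$.

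Throughout this range, individual links remain undetectable. By (A4) below, adding one link moves the panel by $O(T/d^2)$ in chi-square divergence, even when the rest of the network is known.

The results have limits. We assume temporally independent Gaussian observations, whereas Wang & Xu allow serial dependence and growing $K$. Assumption 2 requires degrees polynomially larger than $\sqrt N$. Theorem 1 compares laws with equal expected degrees. Algorithm 1 uses the order of $d$ and a lower bound on the entries of $B$, although it needs neither pure nodes nor a vertex search. We have not studied its finite-sample performance.

## 3 Conclusion

A panel that is too short to reveal any link still reveals the moments of the link weights, one order at a time. Theorem 1 gives the exact information in each order. In the two-path model with common dispersion, it yields efficient inference on a unit's sociability as soon as $T\gg d\sqrt N$. With unrestricted dispersions, uniform separation of the paths requires, up to a factor $d^{o(1)}$, as many observations as detecting the links themselves.

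## Appendix A. Proofs

The constants $c$ and $C$ do not depend on $N$. Put $R=d/\sqrt T\ge d^{\varepsilon/2}$ and $\delta_0=(\log N)/\sqrt d$. Note that $N\le T\le d^2\le N^2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, including vectors indexed by pairs such as $\Delta_r$, and the operator norm of a matrix.

Call $W$ *regular* if $d_{W,i}/d_i\in[1/3,3]$ for all $i$. In that case $0\le M_e\le CW_e/d$. Let
$$\mathcal G=\Big\{\max_i|d_{W,i}-d_i|\le d\delta_0,\ \ \|W-\mathbb EW\|\le d\delta_0\Big\}.$$
We use Bernstein's inequality in the following form (Tropp 2012). A sum of independent centered symmetric $N\times N$ matrices, each of norm at most $L$ and with total variance of norm $V$, has norm above $x$ with probability at most $2N\exp\{-x^2/(2V+2Lx/3)\}$. This and its scalar version give $\mathbb P(\mathcal G^c)\le e^{-c\log^2N}$, which is smaller than every power of $N$. On $\mathcal G$, the network is regular and $\|M_W-\mathcal D^{-1/2}(\mathbb EW)\mathcal D^{-1/2}\|\le C\delta_0$.

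### A.1 The two layers of noise

**Lemma 1** (Time-series noise). *Fix $r\ge1$ and a vector $x=(x_e)$. Given $W$, the sum $\sum_ex_e\hat M_e^{(r)}$ has mean $\sum_ex_eM_e^r$ and variance at most $C\|x\|^2$. For regular $W$, the variance is at most $CT^{-r}\|x\|^2$. If also $\omega=1$ and $r\ge2$, it equals $(1+o(1))r!\,T^{-r}\|x\|^2$, and the Hoeffding components of order below $r$ contribute a fraction $o(1)$.*

*Proof.* The inverse Wishart moments (von Rosen 1988) are $\mathbb E(\hat\Lambda_b\mid W)=\Lambda$ and
$$\operatorname{Cov}(\hat\Lambda_{b,ij},\hat\Lambda_{b,kl}\mid W)=\frac{2\Lambda_{ij}\Lambda_{kl}+(n-N-1)(\Lambda_{ik}\Lambda_{jl}+\Lambda_{il}\Lambda_{jk})}{(n-N)(n-N-3)}.\tag{A1}$$
For symmetric $G$ we have $(\operatorname{tr}G\Lambda)^2\le N\operatorname{tr}\{(G\Lambda)^2\}$. Since $N/n\to0$,
$$\operatorname{Var}(\operatorname{tr}G\hat\Lambda_b\mid W)=(2+o(1))\operatorname{tr}\{(G\Lambda)^2\}/n.\tag{A2}$$
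Hence the covariance matrix $V$ of $(\hat M_{b,e})_e$ has norm at most $C/n$.

Expand (2) in the centered variables $\hat M_{b,e}-M_e$. The components of different orders $l=1,\dots,r$ are orthogonal, and their variances are
$$\binom rl^2\binom ml^{-1}\sum_{e,e'}x_eM_e^{r-l}\,(V_{ee'})^l\,x_{e'}M_{e'}^{r-l}.$$
The entrywise power $V^{\circ l}$ is a principal submatrix of $V^{\otimes l}$. So the $l$-th variance is at most $CT^{-l}\max_eM_e^{2(r-l)}\|x\|^2$. This proves both upper bounds. It also shows that the orders $l<r$ are negligible for regular $W$, because $T/d^2\to0$.

Now let $\omega=1$ and let $W$ be regular. Then $\sum_{k\ne i}\Lambda_{ik}^2\le C/d$. By (A1), $nV_{ee}=1+o(1)$ and $\sum_{e'\ne e}(nV_{ee'})^2\le C/d$. For $r\ge2$, bounding absolute row sums gives $\|(nV)^{\circ r}-I\|\to0$. Finally, $\binom mrn^r\sim T^r/r!$. ∎

**Lemma 2** (Network noise). *For fixed $r\ge1$ and deterministic $x$,*
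$$\Big\|\sum_ex_e\Big\{M_e^r-\frac{\gamma^r\mathbb EW_e^r}{(d_id_j)^{r/2}}\Big\}\Big\|_{L^2}\le Cd^{-r}\|x\|\log^2N.$$

*Proof.* The contribution of $\mathcal G^c$ is negligible. Put $\epsilon_i=d_{W,i}/d_i-1$, $\tilde x_e=x_e(\gamma d)^r(d_id_j)^{-r/2}$ and $g_i=\sum_j\tilde x_{ij}W_{ij}^r$. On $\mathcal G$, $d^r$ times the sum equals
$$\sum_e\tilde x_e(W_e^r-\mathbb EW_e^r)-\frac r2\sum_i\epsilon_i\mathbb Eg_i-\frac r2\sum_i\epsilon_i(g_i-\mathbb Eg_i)+O\Big(\delta_0^2\sum_e|x_e|W_e\Big).$$
The first term has variance at most $C\|x\|^2$. The second is centered and linear in $W$, with variance at most $C\|\mathbb Eg\|^2/d\le C(d/N)\|x\|^2$. The third is bounded by $C\delta_0\sqrt N\|g-\mathbb Eg\|$, and $\mathbb E\|g-\mathbb Eg\|^2\le C(d/N)\|x\|^2$. The fourth has $L^2$ norm at most $C\delta_0^2d\|x\|$. ∎

### A.2 Derivatives of the likelihood

In Sections A.2 and A.3 we take $\omega=1$. Let $p_W$ be the density of the panel given $W$, and define
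$$\ell_{e,r}=\frac1{r!\,p_W}\frac{\partial^rp_W}{\partial W_e^r},\qquad r\ge1.$$
These variables have conditional mean zero. Differentiation under the integral is valid throughout, since the Gaussian laws form an exponential family.

**Lemma 3.** *(a) For regular $W$, $\mathbb E(\ell_{e,r}^2\mid W)\le CR^{-2r}$.*

*(b) Let $W\in\mathcal G$. Let $b_1,\dots,b_{r_0}$ be vectors indexed by pairs, with $\|b_r\|\le CR^r$. Suppose that $b_1$, viewed as a symmetric matrix, has zero row sums, and put $\dot\Lambda=-\rho D_W^{-1/2}b_1D_W^{-1/2}$. Then, uniformly,*
$$\mathbb E\Big[\Big(\sum_{r,e}b_r(e)\ell_{e,r}\Big)^2\Bigm|W\Big]=\frac T2\operatorname{tr}\{(\Sigma\dot\Lambda)^2\}+\sum_{r=2}^{r_0}\frac{T^r}{r!}\sum_e\vartheta_e^{2r}b_r(e)^2+o(1).$$

*Proof. Step 1: entries of $\Sigma$.* Let $W$ be regular. We have $\Sigma=\sum_{k\ge0}\rho^kM_W^k$, so $\Sigma$ dominates $I$ and $|\Lambda|$ entrywise. The matrix $M_W$ is similar, through $D_W^{1/2}$, to a stochastic matrix. Hence $\Sigma$ and $\Sigma M_W$ have bounded row and column sums. The entries of $M_W$ are $O(1/d)$, and therefore
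$$\text{all entries of }\Sigma-I,\ M_W\Sigma\text{ and }M_W\Sigma M_W\text{ are }O(1/d).\tag{A3}$$
Put $\tau_{ee'}=\sum_{a\in e,\,a'\in e'}\Sigma_{aa'}$. Then $\tau_{ee'}\le C$ and $\sum_{e'}\tau_{ee'}\le CN$. For disjoint pairs, $\tau_{ee'}\le C/d$.

*Step 2: a generating function.* Add $w$ to $W_e$, where $e=\{i,j\}$, and let $\delta\Sigma_e(w)$ be the change in $\Sigma$. Since $\Lambda=D_W^{-1/2}(D_W-\rho W)D_W^{-1/2}$, the new covariance matrix has the form $J(\Lambda+E)^{-1}J$. Here $J$ is diagonal, and $J-I$ and $E$ are supported on $e\times e$ and are $O(|w|/d)$.

Let $\iota_a$ be the $a$-th basis vector. Woodbury's formula gives
$$\delta\Sigma_e(w)=U_eC_e(w)U_e',\qquad U_e=[\iota_i,\iota_j,\Sigma\iota_i,\Sigma\iota_j].$$
The $4\times4$ matrix $C_e$ is holomorphic on $|w|\le cd$, and $\|C_e(w)\|\le C|w|/d$.

Perturb $e$ by $w$ and, separately, $e'$ by $w'$. A Gaussian integral shows that the expected product of the two likelihood ratios, given $W$, is $\exp g_{ee'}(w,w')$, where
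$$g_{ee'}=-\frac T2\log\det\{I-\Lambda\,\delta\Sigma_e(w)\,\Lambda\,\delta\Sigma_{e'}(w')\}.$$
Thus $\mathbb E(\ell_{e,r}\ell_{e',r'}\mid W)$ is the coefficient of $w^rw'^{r'}$ in $\exp g_{ee'}$.

The determinant equals $\det(I_4-C_e\Gamma C_{e'}\Gamma')$, with $\Gamma=U_e'\Lambda U_{e'}$. Every entry of $\Gamma$ is an entry of $\Lambda$, $I$ or $\Sigma$ indexed by $e\times e'$. So $\|\Gamma\|\le C\tau_{ee'}$, and
$$|g_{ee'}(w,w')|\le CT|ww'|\tau_{ee'}^2/d^2\qquad(|w|,|w'|\le cd).\tag{A4}$$
Cauchy's estimate at radius $R$ now proves (a).

*Step 3: a finer bound.* Let $W\in\mathcal G$. The derivative of $\Lambda$ with respect to $W_e$ is
$$\dot\Lambda_e=-\frac{\rho(\iota_i\iota_j'+\iota_j\iota_i')}{\sqrt{d_{W,i}d_{W,j}}}+\sum_{a\in e}\frac{\rho(\iota_a\iota_a'M_W+M_W\iota_a\iota_a')}{2d_{W,a}}.\tag{A5}$$
Expand the trace below into products of two inner products. By (A3), each inner product is $O(1/d)$ unless it pairs a basis vector with itself. Hence
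$$\operatorname{tr}(\Sigma\dot\Lambda_e\Sigma\dot\Lambda_{e'})=\frac{2\rho^2}{d_{W,i}d_{W,j}}\mathbf 1\{e=e'\}+O(d^{-3}).$$
For $|w|,|w'|\le R$, the terms of $g_{ee'}$ beyond the bilinear one are $O(TR^3/d^3)=O(T^{-1/2})$. On this polydisc,
$$g_{ee'}=(1+o(1))\,T\vartheta_e^2ww'\,\mathbf 1\{e=e'\}+O(T^{-1/2}).\tag{A6}$$

*Step 4: orders $r,r'\ge2$.* Write $\exp g=1+g+\varphi(g)$, where $\varphi(x)=\sum_{k\ge2}x^k/k!$. Apply (A6) to the at most $2N$ pairs adjacent to $e$, and (A4) to the disjoint pairs. This gives
$$\sum_{e'\ne e}\ \sup_{|w|,|w'|\le R}|\varphi(g_{ee'})|\le C(N/T+N/d^3)\to0.$$
Also $\varphi(g_{ee})=\varphi(T\vartheta_e^2ww')+o(1)$ on the same polydisc.

For the linear term $g$, use (A4) and Cauchy's estimate at radius $cd$. The absolute values of its coefficients of $w^rw'^{r'}$, summed over $e'$, are at most
$$CTNd^{-r-r'}\le C(N/T)R^{-r-r'}.$$
It follows that the matrix $\{\mathbb E(\ell_{e,r}\ell_{e',r'}\mid W)\}_{e,e'}$ differs from $\mathbf 1\{r=r'\}\operatorname{diag}\{(T\vartheta_e^2)^r/r!\}$ by a matrix whose absolute row and column sums are $o(R^{-r-r'})$. This accounts for all terms of (b) with $r,r'\ge2$.

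*Step 5: order one.* Since $b_1$ has zero row sums, (A5) gives $\sum_eb_1(e)\dot\Lambda_e=\dot\Lambda$. So $\sum_eb_1(e)\ell_{e,1}$ is the Gaussian score in direction $\dot\Lambda$, whose variance is $\frac T2\operatorname{tr}\{(\Sigma\dot\Lambda)^2\}$.

By Step 2, its covariance with $\sum_eb_r(e)\ell_{e,r}$ is $-\frac T2\operatorname{tr}(\dot\Lambda X_r)$, where $X_r$ is the coefficient of $w^r$ in $\sum_eb_r(e)\delta\Sigma_e(w)$. We have $\|\dot\Lambda\|_F\le CT^{-1/2}$ and
$$\|X_r\|_F^2\le C\operatorname{tr}\{(\Lambda X_r)^2\}\le Cd^{-2r}\sum_{e,e'}|b_r(e)b_r(e')|\tau_{ee'}^2\le CNT^{-r}.$$
For $r\ge2$ the covariance is therefore $O(\sqrt{N/T})$. ∎

### A.3 Proof of Theorem 1

By passing to subsequences, we may assume that $h\to h_\infty\in[0,\infty]$. For $r\le r_0$ we have $h_r\asymp R^{-r}\|\Delta_r\|$. For all $r$ we have $\|\Delta_r\|\le Cd$, and hence
$$\sum_{r>r_0}h_r^2\to0.\tag{A7}$$
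For $t\in[0,1]$, let $\mathsf P_t$ be the product law with marginals $(1-t)\mathsf P_e+t\mathsf Q_e$. It satisfies Assumption 1 and has the same expected degrees. Write $\mathbb E_t$ for expectation under the joint law of the network and the panel. All estimates below are uniform in $t$.

*Step 1: moments of $Z$.* Up to an additive constant, $\mathbb E(Z_r\mid W)=\sum_ex_eM_e^r$ with $\|x\|\le CT^{r/2}h_r$. This includes $r=1$, because the diagonal of $\Lambda$ is fixed. By Lemma 2, replacing $M_e^r$ by $\vartheta_e^r\mathbb E_tW_e^r$ costs $O(h_rR^{-r}\log^2N)=o(h)$ in $L^2$. Therefore
$$\mathbb E(Z\mid W)=th^2+o(1+h)\quad\text{in }L^2(\mathsf P_t).$$
By Lemma 1 and (A2), $\operatorname{Var}_tZ\le C(1+h^2)$. If $h_\infty=\infty$, Chebyshev's inequality shows that the total variation distance tends to one.

From now on let $h_\infty<\infty$. Then $\|\Xi\|\to0$, so $\|\Sigma-\bar\Sigma\|\to0$ on $\mathcal G$. By (A2) and Lemma 1, $\operatorname{Var}(Z_r\mid W)=h_r^2+o(1)$ on $\mathcal G$. The leading Hoeffding components of the $Z_r$ have different orders and are orthogonal. Thus
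$$\mathbb E_tZ=th^2+o(1),\qquad\mathbb E_t(Z-th^2)^2=h^2+o(1).\tag{A8}$$

*Step 2: a score for the path.* Put $\nu_e=\mathsf Q_e-\mathsf P_e$. Define $b_r(e)$ by the triangular system
$$\sum_{r=1}^k\binom krb_r(e)\,\mathbb E_tW_e^{k-r}=\Delta_k(e),\qquad k=1,\dots,r_0.$$
Then $b_1=\Delta_1$, which has zero row sums. Also $|b_r(e)-\Delta_r(e)|\le C\sum_{l<r}|\Delta_l(e)|$, so $\|b_r-\Delta_r\|\le CR^{r-1}$.

The system states that the left side of the next display vanishes for polynomials of degree at most $r_0$. By Taylor's theorem, every smooth $F$ on $[0,1]$ satisfies
$$\Big|\int F\,d\nu_e-\sum_{r=1}^{r_0}\frac{b_r(e)}{r!}\mathbb E_tF^{(r)}(W_e)\Big|\le C\sup|F^{(r_0+1)}|.\tag{A9}$$
Put $S_t=\mathbf 1_{\mathcal G}\sum_{r,e}b_r(e)\ell_{e,r}$. Lemma 3(b) gives
$$\mathbb E_tS_t=0,\qquad\mathbb E_tS_t^2=h^2+o(1).\tag{A10}$$
We claim that
$$\frac d{dt}\mathbb E_tf=\mathbb E_t(fS_t)+o(1)\tag{A11}$$
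for $f=Z$, and uniformly over statistics $f$ bounded by a fixed constant.

Let $F(W)=\mathbb E(f\mid W)$. In both cases $|F|\le N^C$, and $\operatorname{Var}(f\mid W)\le C$ for regular $W$. By the product rule, the left side of (A11) is $\sum_e\mathbb E_t\int F\,d\nu_e$, where the integral is over the coordinate $W_e$.

Let $\mathcal G_e\supset\mathcal G$ be the event that all degrees, computed without $e$, lie in $[d_i/2,2d_i]$. It does not depend on $W_e$. On it, the network is regular for every $W_e\in[0,1]$, and Lemma 3(a) gives
$$\frac1{r!}\frac{\partial^rF}{\partial W_e^r}=\mathbb E(f\ell_{e,r}\mid W)=O(R^{-r}).$$
Apply (A9) on $\mathcal G_e$, conditionally on the other weights. The remainders sum to $O(N^2R^{-r_0-1})=o(1)$, because $N^2\le d^4\le R^{r_0}$. Discarding $\mathcal G_e^c$, and then replacing $\mathcal G_e$ by $\mathcal G$, costs at most $N^C\mathbb P_t(\mathcal G^c)=o(1)$. This proves (A11).

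*Step 3: equality in the Cramér–Rao bound.* Integrating (A11) with $f=Z$ gives $\int_0^1\mathbb E_t(ZS_t)\,dt=h^2+o(1)$. Together with (A8) and (A10), this yields
$$\int_0^1\mathbb E_t(S_t-Z+th^2)^2\,dt=h^2-2h^2+h^2+o(1)\to0.\tag{A12}$$

*Step 4: the likelihood ratio.* Fix $L>0$ and $t_1\in(0,1]$. For $|f|\le1$, put
$$f_t=f\,\mathbf 1\{|Z|\le L\}\exp\{(t_1-t)Z-(t_1^2-t^2)h^2/2\}.$$
By (A11), the derivative of $\mathbb E_tf_t$ is $\mathbb E_t\{f_t(S_t-Z+th^2)\}+o(1)$. Integrate over $[0,t_1]$ and use (A12). Uniformly in $f$,
$$\mathbb E_{t_1}\big[f\mathbf 1\{|Z|\le L\}\big]=\mathbb E_0\big[f\mathbf 1\{|Z|\le L\}e^{t_1Z-t_1^2h^2/2}\big]+o(1).\tag{A13}$$

By (A8), $\mathbb P_t(|Z|>L)\le C/L^2$. Take $f=1$ in (A13), and let first $N$ and then $L$ tend to infinity. Every subsequential limit law of $Z$ under $\mathsf P^Y$ then has moment generating function $e^{t_1^2h_\infty^2/2}$ on $(0,1]$. It is therefore $\mathcal N(0,h_\infty^2)$.

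Next take $t_1=1$ and the supremum over $f$. This gives $d\mathsf Q^Y/d\mathsf P^Y-e^{Z-h^2/2}\to0$ in probability, which is the stated expansion. Finally,
$$\mathrm{TV}(\mathsf P^Y,\mathsf Q^Y)=\mathbb E_0\big(1-d\mathsf Q^Y/d\mathsf P^Y\big)_+\to2\Phi(h_\infty/2)-1.\qquad∎$$

### A.4 The pilot estimates

For a family of random variables, write $x_j=O_*(\zeta)$ if there are events $\mathcal A$ with $\mathbb P(\mathcal A)\to1$ such that $\max_j\mathbb E(|x_j|\mathbf 1_{\mathcal A}\mid W)\le C\zeta$. Define $o_*$ in the same way. If $x_j=O_*(\zeta)$, then $\sum_jb_jx_j=O_p(\zeta)$ for all $W$-measurable weights with $\sum_j|b_j|\le C$. A single $o_p(\zeta)$ variable, viewed as a constant family, is $o_*(\zeta)$.

**Lemma 4.** *Suppose that Assumption 3 holds, that $T_0\le d^{2-\varepsilon}$, and that $\zeta=\sqrt{N/T_0}\,\log N\to0$. Fix $k\ge1$.*

*(a) We have $|\hat H_{ij}/H_{ij}-1|+|\hat y_i/y_i-1|\le\zeta_i+\zeta_j$, where $\zeta_j=O_*(\zeta)$.*

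*(b) We have $N^{-1}\sum_j(\hat\psi^{(k)}_{ij}-\psi^{(k)}_{ij})=\xi_i+O_*(\zeta)$. Given $W\in\mathcal G$ and the earlier pilots, $\xi$ has mean zero and covariance matrix at most $CNd^{2k}T_0^{-k-1}I$.*

*(c) Let $b$ have bounded entries and be determined by the earlier pilots. Then*
$$\langle b_ib_j(\hat\psi^{(k)}_{ij}-\psi^{(k)}_{ij})\rangle=O_p\big(\zeta+d^kT_0^{-(k+1)/2}\big).$$

*Proof.* (a) The matrix $H$ has rank $K$, entries of order $1/N$, and $\lambda_K(H)\ge c$. The unit vector $x=y/\sqrt N$ satisfies $(Hx)_i=\gamma x_i\{1+O(1/N)\}$. For small $c$, the matrix $H-cxx'$ has nonnegative entries, so its norm is at most $\gamma-c/2$. Hence $\lambda_2(H)\le\gamma-c/2$.

Note that $\delta_0\le\zeta$. The standard bound for a Gaussian sample covariance matrix gives $\|\tilde M_1-M\|=O_p(\sqrt{N/T_0})$. So $\|\tilde M_1-H\|\le C\zeta$ with probability tending to one. On this event, resolvent perturbation gives
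$$\|\hat X\hat D^{-3}\hat X'-(H^+)^3\|+\|\pm\hat X_{\cdot1}-x\|+|\hat D_{11}-\gamma|\le C\zeta,\tag{A14}$$
where $H^+$ is the Moore–Penrose inverse.

Put $E=M-H$, so that $M^2-H^2=E^2+HE+EH$. On $\mathcal G$, the rows of $E^2$ have norm at most $C\delta_0/\sqrt d$, and those of $HE$ at most $C\delta_0/\sqrt N$. Also $M_{ij}=\gamma W_{ij}(d_id_j)^{-1/2}\{1+O(\delta_0)\}$. Bernstein's inequality then shows that all entries of $EH$ are $O(\delta_0/N)$, with probability tending to one. So every row of $M^2-H^2$ has norm at most $C\zeta/\sqrt N$.

Next,
$$\hat F-M^2\hat X=(\tilde M_3-M)\tilde M_2\hat X+M(\tilde M_2-M)\hat X.$$
By (A2) and the conditional independence of the pilots, each row of this matrix has conditional second moment at most $C/T_0$. Hence row $i$ of $\hat F-H^2\hat X$ has norm $O_*(\zeta)/\sqrt N$.

The rows of $H^2$ have norm $O(N^{-1/2})$, and $H^2(H^+)^3H^2=H$. Together with (A14), this proves (a). Clipping absorbs the product of two row errors.

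(b) and (c). Enlarge $\zeta_j$ so that $\zeta_j\ge\zeta$. By (3) and (a), on $\mathcal G$ and for $i\ne j$,
$$\hat\psi^{(k)}_{ij}-\psi^{(k)}_{ij}=\hat a^{(k)}_{ij}\big(\hat M^{(k+1)}_{ij}-M_{ij}^{k+1}\big)+s^k\,\frac{W_{ij}^{k+1}-\mathbb EW_{ij}^{k+1}}{\Omega_{ij}}+O\Big((\zeta_i+\zeta_j)\frac NdW_{ij}\Big).$$
Diagonal terms affect the averages by $O(1/N)$.

The last term has row means $O_*(\zeta)$ in absolute value. By Bernstein's inequality, the middle term has row sums and operator norm at most $N\delta_0$, with probability tending to one.

Let $\xi_i$ be the row mean of the first term, and note that $\hat a^{(k)}_{ij}\le CNd^k$. In $\sum_ib_i\xi_i$, the coefficient vector of $\hat M^{(k+1)}$ has squared norm at most $CNd^{2k}\|b\|^2$. In the double average of (c), it has squared norm at most $Cd^{2k}$. Lemma 1 gives both claims. ∎

### A.5 Proof of Theorem 2

*Parts (i) and (iii).* Under (1), $\Delta_1=0$, and only the pairs containing $i$ change. By (3),
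$$\Delta_2(ij)=\frac{\delta\kappa u_j\Omega_{ij}}{\kappa+1},\qquad|\Delta_r(ij)|\le r|\delta|\Omega_{ij}.$$
Thus $h_2^2=\delta^2I_i$ and $\sum_{r\ge3}h_r^2=O(h_2^2T/d^2)$.

Suppose that $I_i$ is bounded along a subsequence, and take a fixed small $\delta$. By Theorem 1, the total variation distance stays bounded away from one along that subsequence. This proves (i).

Now let $I_i\to\infty$. Put $\beta_{ij}=s/\{(\kappa+1)a^{(1)}_{ij}\}$ and $\alpha_{ij}=\kappa u_j\beta_{ij}$. Both are of order $1/(Nd)$. With $\alpha_i=(\alpha_{ij})_{j\ne i}$,
$$\frac{\gamma^2\mathbb EW_{ij}^2}{d_id_j}=\alpha_{ij}u_i+\beta_{ij},\qquad I_i=\frac{T^2\|\alpha_i\|^2}{2\omega^4}.$$
Apply Theorem 1 with $\delta=xI_i^{-1/2}$. The terms $Z_r$ with $r\ge3$ have vanishing variance, and Lemma 2 identifies the centering of $Z_2$. The log likelihood ratio is therefore $xZ^\circ-x^2/2+o_p(1)$, where
$$Z^\circ=\frac{\sqrt{I_i}}{\|\alpha_i\|^2}\sum_{j\ne i}\alpha_{ij}\big(\hat M^{(2)}_{ij}-\alpha_{ij}u_i-\beta_{ij}\big)\Rightarrow\mathcal N(0,1).\tag{A15}$$
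This is local asymptotic normality. By the convolution theorem (van der Vaart 1998, Chapter 8), the limit law of any regular estimator, scaled by $\sqrt{I_i}$, is a convolution with $\mathcal N(0,1)$. Part (ii) holds along all parameter sequences, so $\hat u_i$ is regular and attains this bound.

*Part (ii).* Put $\eta_0=d\sqrt N/T_0\sim\eta\log(1/\eta)$. Since $\eta\ge d^{-1/2}$, we have $\log(1/\eta)\le\log N$. It follows that
$$\zeta+\eta_0^2+\eta_0/\sqrt d+d^3/T_0^2=o(\eta).\tag{A16}$$

*Step 1: row means.* Apply Lemma 4(b) with $k=1$, so that $\xi$ has conditional covariance at most $C\eta_0^2I$. Because of its margin, clipping changes a row mean by at most $C\xi_j^2+O_*(\zeta)$. Hence
$$\hat q_j-q_j=\xi_j+o_*(\eta),\qquad(\hat q_j-q_j)^2=o_*(\eta).\tag{A17}$$
An average of the $\xi_j$ with bounded deterministic coefficients is $O_p(\eta_0/\sqrt N)$. By Taylor expansion, $\langle\hat q^l\rangle=\langle q^l\rangle+o_p(\eta)$ for $l\le3$, and $\langle\hat qq\rangle=\langle q^2\rangle+o_p(\eta)$.

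*Step 2: scale and dispersion.* By Lemma 4(c), (4) and (A16),
$$\langle\hat q^\circ_i\hat q^\circ_j\hat\psi^{(1)}_{ij}\rangle=\lambda\langle\hat q^\circ q^\circ\rangle^2+o_p(\eta)=\lambda\langle\hat q^{\circ2}\rangle^2+o_p(\eta).$$
So $|\hat\lambda-\lambda|\langle\hat q^{\circ2}\rangle^2=o_p(\eta)$.

Consider $\langle\hat z^l\rangle$ for $l\le3$. A monomial that contains $\hat\lambda$ also contains both $\hat q_i^\circ$ and $\hat q_j^\circ$. It averages to zero unless both exponents are at least two, and in that case its average is $O(\langle\hat q^{\circ2}\rangle^2)$. Replacing $\hat\lambda$ by $\lambda$ therefore costs $o_p(\eta)$, and Step 1 gives $\langle\hat z^l\rangle=\langle z^l\rangle+o_p(\eta)$.

By Lemma 4(c) and (A16), the errors of $\langle\hat\psi^{(2)}\rangle$ and $\langle\hat\psi^{(3)}\rangle$ are also $o_p(\eta)$. The slope in (5) is bounded away from zero. Hence $\hat\kappa-\kappa$ and $\hat s-s$ are $o_p(\eta)$.

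*Step 3: the final regression.* Put $x_j=\hat\alpha_{ij}/\alpha_{ij}-1$ and $x_j'=\hat\beta_{ij}/\beta_{ij}-1$. These are bounded with probability tending to one. By Lemma 4(a), (A17) and Step 2,
$$x_j=\frac{(\kappa+1)\,\xi_j}{s\kappa\langle u\rangle u_j}+o_*(\eta),\qquad x_j^2=o_*(\eta),\qquad x_j'=o_*(\eta).$$
In particular $\|\hat\alpha_i-\alpha_i\|=o_p(\|\alpha_i\|)$. Since $\hat\omega/\omega\to_p1$ by (A2), it follows that $\hat I_i/I_i\to_p1$.

Expanding the definition of $\hat u_i$ gives
$$\begin{aligned}\|\hat\alpha_i\|^2(\hat u_i-u_i)={}&\sum_j\alpha_{ij}\big(\hat M^{(2)}_{ij}-\alpha_{ij}u_i-\beta_{ij}\big)+\sum_j\alpha_{ij}x_j\big(\hat M^{(2)}_{ij}-M_{ij}^2\big)\\&+\|\alpha_i\|^2\Big\{\sum_jb_jx_j+O\big(\langle x^2+|x'|\rangle\big)\Big\},\end{aligned}$$
where $b_j=\alpha_{ij}(M_{ij}^2-2\alpha_{ij}u_i-\beta_{ij})/\|\alpha_i\|^2$.

Apply Lemma 1 conditionally on $W$ and the pilots. The second sum is then $o_p(\|\alpha_i\|/T)=o_p(\eta\|\alpha_i\|^2)$.

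The weights $b_j$ depend only on $W$, and on $\mathcal G$ they satisfy $|b_j|\le C(W_{ij}/d+1/N)$. So $\sum_j|b_j|\le C$ and $\|b\|^2\le C/d$. The expression in braces is therefore $O_p(\eta_0/\sqrt d)+o_p(\eta)=o_p(\eta)$.

The main subpanel has length $(1-o(1))T$. Applying (A15) to it proves the normal limit.

Finally, $\Omega_{ij}=dy_iy_jH_{ij}/s$ is estimated with relative error $o_p(\eta)$. Hence $\hat p_{ij}/p_{ij}=1+O_p(\eta)$. ∎

### A.6 Proof of Theorem 3

*Part (i).* Put $f_k(x,\kappa)=\prod_{l=1}^k(\kappa x+l)/(\kappa+l)$, with $f_0=1$. Then $\mathbb EW_{ij}^{k+1}=\Omega_{ij}f_k(u_iu_j,\kappa_{ij})$.

Choose an interior admissible value $u$ with $u^2$ irrational. As a function of $\kappa$, $f_k(u^2,\kappa)$ has a pole at $-k$, because $l-ku^2\ne0$ for every integer $l$. None of $f_0,\dots,f_{k-1}$ has a pole there. Hence $f_0,\dots,f_{r_0-1}$ are linearly independent on $[c_0,C_0]$. So there are points $\kappa_1,\dots,\kappa_{r_0}$ in this interval for which the square matrix $\{f_k(u^2,\kappa_l)\}$ is invertible.

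For $x$ near $u^2$, solve
$$\sum_lG_x(l)f_k(x,\kappa_l)=\frac1{r_0}\sum_lf_k(u^2,\kappa_l),\qquad0\le k<r_0.$$
The solution is positive by continuity, and it sums to one by the equation for $k=0$. Thus $G_x$ is a distribution on the points $\kappa_l$.

Under $\mathsf P$, let all sociabilities equal $u$. Under $\mathsf Q$, apply (1) to unit $i$ with a fixed small $\delta$. In both cases draw $\kappa_{jl}$ from $G_{u_ju_l}$, independently across pairs. Both laws are mixtures of admissible models and satisfy Assumption 1. They have $\Delta_r=0$ for all $r\le r_0$.

By (A7) and Theorem 1, $\mathrm{TV}(\mathsf P^Y,\mathsf Q^Y)\to0$. The two values of $u_i$ differ by $\delta$, so no estimator is uniformly consistent.

*Part (ii).* Fix $k$. Since $d\ge N^{1/2+c}$, we can choose $\varepsilon>0$ such that $T_0=\lfloor d^{2-\varepsilon}\rfloor$ makes $Nd^{2l}T_0^{-l-1}$ tend to zero polynomially for $0\le l\le k+1$. For large $N$, the panel contains four pilots of this length. By Lemma 4(b), the row means of $\psi^{(l)}$ for $l\le k+1$ are estimated consistently, both for each unit and on average.

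First we recover the scale. By (3),
$$\langle\psi^{(k+1)}\rangle/\langle\psi^{(k)}\rangle\in[s(1-C/k),\,s].$$

Next let $\bar s$ be a known upper bound for $s$, and write $\{1-(1-x/\bar s)^k\}/x=\sum_{l<k}g_lx^l$. With $\psi^{(0)}=1$, (3) gives
$$s\sum_{l<k}g_l\psi^{(l)}_{ij}=\frac{1-\mathbb E\{(1-sW_{ij}/\bar s)^k\mid W_{ij}>0\}}{u_iu_j}.$$
The Beta parameters lie in a compact subset of $(0,\infty)^2$. So the right side converges to $1/(u_iu_j)$ uniformly as $k\to\infty$.

Taking row means, we can therefore estimate $s$ and $w_i=\langle1/u\rangle/u_i$ with error at most $\epsilon_k+o_p(1)$, where $\epsilon_k\to0$. The same holds for $\langle w\rangle$, and hence for $u_i=\sqrt{\langle w\rangle}/w_i$. By Lemma 4(a), it also holds in relative terms for $p_{ij}=dy_iy_jH_{ij}/(su_iu_j)$.

All bounds are uniform over the class. Letting $k$ grow slowly enough with $N$ completes the proof. ∎
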